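# The Complexity of Order-Taking Dynamic Programs with Submodular and Concave Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon dynamic programs in which orders for $n$ delivery slots accumulate and are coupled by a terminal cost. We ask whether submodularity and concavity of the value function remove the curse of dimensionality.

For indivisible orders, we assume time-invariant demand that responds smoothly to opportunity costs, with arrival probability at most $1/2$ per step. Let $N$ be the expected number of customers and $K\ge1$ a dimensionless price sensitivity. If opportunity costs are monotone in time, we solve the program to any inverse-polynomial accuracy in $\exp(\tilde O(\sqrt K N^{3/4}))$ operations. This monotonicity follows from submodularity and concave extensibility whenever closing a slot brings no gain. For logit demand without price bounds, the exponent is $K\sqrt N$. Conversely, for $1\lesssim K\lesssim\sqrt N$, some instances with all three structural properties require $\exp(\tilde\Omega(K\sqrt N))$ cost evaluations.

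For divisible orders, we assume a convex Lipschitz terminal cost and stage problems with bounded condition number. We then compute an $\varepsilon$-optimal policy in a number of operations polynomial in the dimension, the horizon and $1/\varepsilon$, under arbitrarily correlated noise.

## 1 Introduction

Exact dynamic programming (DP) takes time exponential in the dimension of the state. Stochastic dual DP [4] uses convexity to avoid enumerating states. Lebedev, Goulart and Margellos [1] carried this approach over to order-taking problems on the integer lattice, such as delivery slot pricing [2, 3]. They assume that the value function is submodular and concave extensible at every time step. Their method performs well on an example with 17 slots, but its iteration bound is the number of state-time pairs. This leaves open whether the assumed structure makes the problem easier at all.

A similar difficulty arises for continuous states [5]. Bounds for cutting-plane methods are polynomial in the horizon but exponential in the dimension [6]. Bounds for nested sampling are exponential in the horizon [7, 8]. Recent recursive gradient methods avoid both dependencies, at a cost exponential in a power of the inverse accuracy [9, 10]. Fully polynomial schemes are known for scalar states [11].

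In this paper, we prove three results.

1. **The structure gives a subexponential algorithm.** For smooth, time-invariant demand and opportunity costs that are monotone in time, the lattice DP can be solved in $\exp(\tilde O(\sqrt K N^{3/4}))$ operations (Theorem 1). The dimension enters the exponent only logarithmically. If the structure is assumed only of the terminal condition, $\exp(\Omega(N))$ operations can be necessary.
2. **It does not give a polynomial algorithm.** Some instances satisfy these assumptions, have submodular and concave extensible value functions, and require $\exp(\tilde\Omega(K\sqrt N))$ cost evaluations, for $1\lesssim K\lesssim\sqrt N$ (Theorem 2). Together, the two bounds place the threshold for subexponential complexity at $K=N^{1/2\pm o(1)}$.
3. **Divisible orders admit a polynomial algorithm.** For any convex Lipschitz terminal cost and stage problems of condition number $\kappa$, the cost of an $\varepsilon$-optimal policy is linear in $n$, quadratic in $1/\varepsilon$ and of order $T^{O(\kappa)}$ in the horizon $T$ (Theorem 3).

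To our knowledge, no subexponential bound was known in the first setting, and no bound polynomial in all three parameters in the third. Both algorithms split the horizon into few windows on which a fixed-point iteration contracts. The structure of the value function determines how long the windows can be.

Several of our tools come from elsewhere. Evaluating iterates only where they are needed follows [8–10]. The estimator in Section 5 builds on multilevel Monte Carlo [12] and multilevel Picard iteration [13]; see [14] for nested expectations of fixed depth. Batches of square-root length appear in parallel sampling under negative dependence [15]. Hiding a random set from a value oracle is standard in submodular optimisation [17]; our task is to do so while keeping the value function submodular at all times. Subexponential algorithms were recently found for log-supermodular partition functions [16], a static problem with the opposite sign of interaction.

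Section 2 states the two models. Sections 3 and 4 give the algorithm and the complexity bounds for indivisible orders. Sections 5 and 6 treat divisible orders. Section 7 applies the results to slot pricing, and Section 8 lists open questions.

*Notation:* $1_s$ is the $s$-th unit vector, $\langle\cdot,\cdot\rangle$ the inner product, $\|\cdot\|$ the Euclidean norm and $\mathbb 1(\cdot)$ the indicator function. Vector inequalities are elementwise. We write $f^*$ for the convex conjugate of $f$ and $W$ for the principal branch of the Lambert function. Constants in $O(\cdot)$ are absolute, and $\tilde O,\tilde\Omega$ hide powers of logarithms of the problem parameters. Throughout, $T\ge2$.

## 2 Problem statement

### 2.1 Indivisible orders

The state space is $X:=\{x\in\mathbb Z^n:0\le x\le\bar x\}$, and $A(x):=\{s:x_s<\bar x_s\}$ is the set of open slots. Under decision $d$, an order is placed in $s\in A(x)$ with probability $p_s(d)$ and earns $g_s(d)$. The decision set, $p$ and $g$ may depend on $A(x)$, but not otherwise on state or time. For $\gamma\in\mathbb R^A$, define

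$$h_A(\gamma):=\max_d\sum_{s\in A}p_s(d)\,\big(g_s(d)-\gamma_s\big),\qquad h_\emptyset:=0,$$

where we assume that the maximum is attained. For $v:X\to\mathbb R$, the opportunity costs are $\gamma[v](x):=(v(x)-v(x+1_s))_{s\in A(x)}$. The value with $k$ steps remaining satisfies

$$v_0=-C,\qquad v_{k+1}(x)=v_k(x)+h_{A(x)}(\gamma_k(x)),\qquad \gamma_k:=\gamma[v_k]. \tag{1}$$

This is the DP of [1] with time reversed. We seek $v_T(0)$ and a near-optimal policy. The cost $C$ is available through evaluations.

**Definition 1.** A function $v:X\to\mathbb R$ is *submodular* if $v(\max(x,y))+v(\min(x,y))\le v(x)+v(y)$ for all $x,y\in X$. It is *concave extensible* if it is the restriction of a concave function on the convex hull of $X$.

**Assumption 1 (smooth demand).** There are $\lambda\le1/2$ and $\nu>0$ such that $\sum_s p_s(d)\le\lambda$ for all $d$, each $h_A$ is differentiable, and the optimal order probabilities $q_A:=-\nabla h_A$ satisfy

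$$\|q_A(\gamma)-q_A(\gamma')\|_1\le\nu\,\big(h_A(\gamma)-h_A(\gamma')\big)\quad\text{whenever }\gamma\le\gamma'. \tag{2}$$

Section 7 verifies (2) for logit demand, with or without price bounds.

**Assumption 2 (monotone opportunity costs).** For all $x\in X$ and $k<T$, we have $\gamma_k(x)\le\gamma_{k+1}(x)$.

This is the only consequence of the structure in [1] that our algorithm needs.

**Lemma 1.** Suppose that every $v_k$ is submodular and concave extensible. Suppose also that closing a slot brings no gain, that is,

$$h_{A(x)\setminus\{s\}}(\gamma_k(x))\le h_{A(x)}(\gamma_k(x))\quad\text{for all }k,\ x\text{ and }s\in A(x). \tag{3}$$

Then Assumption 2 holds.

*Proof.* Submodularity and concavity along the axes give $\gamma_{k,j}(x+1_s)\ge\gamma_{k,j}(x)$ for $j\in A(x+1_s)$. Each $h_A$ is nonincreasing, so by (1) and (3),

$$\gamma_{k+1,s}(x)-\gamma_{k,s}(x)=h_{A(x)}(\gamma_k(x))-h_{A(x+1_s)}(\gamma_k(x+1_s))\ge0.\qquad\square$$

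Let $\rho>0$ be a known bound on the margin per customer in the last step, so that $h_{A(x)}(\gamma_0(x))\le\lambda\rho$ for all $x$. Let $M\ge1$ be a known bound on all $|v_k(x)|$. We set

$$N:=\lambda T,\qquad K:=\max\{1,\nu\rho\},$$

and assume $N\ge1$. An *operation* is an arithmetic step, a random draw, an evaluation of $C$, or the solution of one stage problem, possibly with $p(d)$ restricted to an $\ell_1$-ball.

### 2.2 Divisible orders

Now let $x\in\mathbb R^n$. A scenario $\omega=(\omega_1,\dots,\omega_T)$ is drawn from an arbitrary distribution with finite support, whose size enters none of our bounds. After observing $\omega_{\le t}$, the seller chooses $d$, earns $g_t(d)$ and receives the order vector $y_t(d)\in\mathbb R^n$. Both functions may depend on $\omega_{\le t}$, and $C$ may depend on $\omega$. The DP is

$$V_t(x)=\max_d\big\{g_t(d)+\mathbb E[V_{t+1}(x+y_t(d))\mid\omega_{\le t}]\big\},\qquad V_{T+1}=-C. \tag{4}$$

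Let $h_t(\gamma):=\max_d\{g_t(d)-\langle\gamma,y_t(d)\rangle\}$, with maximiser $d_t(\gamma)$.

**Assumption 3.** There are a compact box $\Gamma$, a positive diagonal matrix $H$ and $\kappa\ge1$ such that, in every scenario:

(i) $C$ is convex on $\mathbb R^n$, with all subgradients in $\Gamma$;

(ii) near $\Gamma$, the maximiser $d_t$ exists and $h_t$ is twice continuously differentiable, and $H\preceq\nabla^2h_t\preceq\kappa H$ on $\Gamma$.

The cost need not be smooth, separable or strongly convex. Put $\Delta^2:=\max_{\gamma,\gamma'\in\Gamma}\langle\gamma-\gamma',H(\gamma-\gamma')\rangle$. We rescale coordinates so that $H=I$. The response $q_t(\gamma):=y_t(d_t(\gamma))=-\nabla h_t(\gamma)$ is then $\kappa$-Lipschitz on $\Gamma$.

Here an operation is an arithmetic step, a random draw, the simulation of $\omega$ given $\omega_{\le t}$, an evaluation of $d_t$ and $q_t$, or the solution of the deterministic convex program

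$$\max_{\gamma\in\Gamma}\{\langle\gamma,x\rangle-C^*(\gamma)-h_T(\gamma)\}, \tag{5}$$

which is the dual of the last stage problem.

## 3 Approximation algorithm for indivisible orders

Algorithm 1 defines an approximation $\hat v_k$ of each $v_k$. It takes an iteration count $m^\star$, a sample size $S$ and the curvature bounds $\bar c_k$ of Proposition 1 below.

> **Algorithm 1**
>
> 1. Set $k\gets0$ and $\hat v_0\gets-C$. Repeat steps 2–6 while $k<T$.
> 2. Set $\ell\gets\min\{T-k,\ \max\{1,\lfloor(8\nu\bar c_k)^{-1/2}\rfloor\}\}$.
> 3. Define $\bar p(x):=q_{A(x)}(\gamma[\hat v_k](x))$.
> 4. Define
> $$\phi_x(\gamma):=\sup\Big\{\langle p(d),g(d)\rangle-\langle p(d)-\bar p(x),\gamma\rangle:\ \|p(d)-\bar p(x)\|_1\le\tfrac1{4\ell}\Big\}.$$
> 5. Set $u_i^0:=0$ for $0\le i\le\ell$. For $m=1,\dots,m^\star$, define $u_i^m(x)$ as the average of
> $$\hat v_k(Y_i)+\sum_{j=0}^{i-1}\phi_{Y_j}\big(\gamma[u^{m-1}_{i-1-j}](Y_j)\big) \tag{6}$$
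> over $S$ independent paths that start at $Y_0=x$ and move with the order probabilities $\bar p$.
> 6. Set $\hat v_{k+i}\gets u_i^{m^\star}$ for $1\le i\le\ell$, and $k\gets k+\ell$.

### 3.1 Reference policy

Steps 2 and 3 open a window and freeze the policy at its first step. The window is short enough that the optimal order probabilities stay within $1/(4\ell)$ of the frozen ones. Step 4 restricts the decisions accordingly, which makes the iteration in step 5 a contraction.

### 3.2 Evaluation on demand

No table is computed in full. An entry is evaluated recursively when first requested and is then stored. The running time is therefore governed by the depth of the recursion, which is at most $m^\star$ times the number of windows.

## 4 Approximation algorithm properties

Remaining proofs are deferred to the Appendix. Define the gain from one more step, and its decrement, by

$$w_k(x):=h_{A(x)}(\gamma_k(x)),\qquad c_k:=w_k-w_{k+1}.$$

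The central estimate shows that $c_k$ decays at a rate independent of the dimension.

**Proposition 1.** Under Assumptions 1 and 2, $0\le c_k(x)\le\bar c_k$ for all $x$ and $k<T$, where:

(i) in general, $\bar c_k:=\lambda\rho\sqrt{2\lambda/(k+1)}$;

(ii) for logit demand with price sensitivity $\beta$ and no price bounds, we may take $\bar c_k:=2\lambda\rho(1+\beta\rho)/(k+1)$.

**Theorem 1.** Let Assumptions 1 and 2 hold. Fix $\varepsilon>0$ and $\alpha\in(0,1)$, and put

$$\Lambda:=\ln\!\big(2+nTM(1+\nu)(1+1/\varepsilon)\ln(2|X|/\alpha)\big).$$

For suitable $m^\star$ and $S$, with probability at least $1-\alpha$ over the draws of Algorithm 1, we have $|\hat v_T(0)-v_T(0)|\le\varepsilon$, and the greedy policy for $\hat v$ has expected profit at least $v_T(0)-\varepsilon$. Computing $\hat v_T(0)$ and running this policy take

$$\exp\!\big(O(\sqrt K\,N^{3/4}\Lambda^3)\big)$$

operations. For logit demand without price bounds, $\exp(O(K\sqrt N\Lambda^3))$ operations suffice.

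For example, take bounded capacities, $N=O(n)$, $K=O(1)$ and all other parameters polynomial in $n$. There are exponentially many states, whereas Theorem 1 gives $\exp(\tilde O(n^{3/4}))$ operations, or $\exp(\tilde O(\sqrt n))$ for logit demand without price bounds.

The next result applies to every algorithm that accesses $C$ through evaluations.

**Theorem 2.** Let $T$ be even and sufficiently large, let $1\le\sigma\le\sqrt T$, and put $L:=\sigma\sqrt T/\ln^4T$. There is a family of instances of (1) on $X=\{0,1\}^n$, with $n=T^4$, that differ only in $C$ and have the following properties.

(i) Assumptions 1 and 2 hold with $\lambda=1/2$, $\nu=2$ and $\rho=15\sigma$. All marginal costs lie in $[0,15\sigma]$.

(ii) For every $k\le T$, the function $v_k$ is submodular and concave extensible.

(iii) Any randomised algorithm that estimates $v_T(0)$ within $L/7$, with probability at least $2/3$ on each instance, needs at least $e^{L/128}/3$ evaluations of $C$.

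Taking $\sigma=1$ rules out polynomial and quasi-polynomial algorithms. The two theorems also locate a threshold. If $\Lambda=N^{o(1)}$ and $K\le N^a$ for a fixed $a<1/2$, the exponent in Theorem 1 is $N^{1-\Omega(1)}$. For $K$ of order $\sqrt N$, the exponent in Theorem 2 is $N^{1-o(1)}$.

The construction also shows that structure in the terminal condition alone does not suffice.

**Corollary 1.** Suppose only that Assumption 1 holds with $K=O(1)$ and that $-C$ is submodular and concave extensible. Then estimating $v_T(0)$ within a sufficiently small constant multiple of $N$ can require $\exp(\Omega(N))$ evaluations of $C$.

## 5 Approximation algorithm for divisible orders

### 5.1 Bid prices and windows

We interpolate (4) in time. Let $U_t:=-\mathbb E[V_{t+1}\mid\omega_{\le t}]$. For real $\tau\in[1,T]$ and $t=\lfloor\tau\rfloor$, define

$$F_\tau(x):=\max_{\gamma\in\Gamma}\big\{\langle\gamma,x\rangle-U_t^*(\gamma)-(t+1-\tau)h_t(\gamma)\big\}. \tag{7}$$

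We call its maximiser $\gamma^\star_\tau(x)$ the *bid price*. Put

$$\theta:=2^{-10}/\kappa,\qquad \tau_j:=\max\{1,\ T+1-(1+\theta)^j\}.$$

Window $j\ge1$ is $[\tau_j,\tau_{j-1}]$. The first $J=O(\kappa\ln T)$ windows cover $[1,T]$.

### 5.2 Multilevel averages

Let $Z_0,Z_1,\dots$ be increasingly accurate randomised approximations of a function of a random input. Define

$$\mathrm{ML}_k(Z):=\mathbb EZ_0+\sum_{l=1}^k\big(\text{average of }8^{k-l}\text{ copies of }Z_l-Z_{l-1}\big).$$

All copies are independent, and the two terms within a copy share the same input. We use this estimator only when $\mathbb EZ_0$ can be computed exactly.

### 5.3 Recursion

Fix $\gamma^\circ\in\Gamma$. Algorithm 2 consists of two procedures. The first estimates a bid price, and the second estimates a point on the optimal path. Every call uses fresh random draws.

> **Algorithm 2**
>
> $\mathrm{Bid}^j_k(\tau,x)$, given $\omega_{\le\lfloor\tau\rfloor}$:
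>
> 1. If $k=0$, return $\gamma^\circ$.
> 2. If $j=0$, in which case $\tau=T$, return the solution of (5).
> 3. Return the projection onto $\Gamma$ of $\mathrm{ML}_{k+4}(Z)$. The random input is a continuation $\omega$ of the given history, and
> $$Z_l:=\mathrm{Bid}^{j-1}_l\big(\tau_{j-1},\mathrm{Path}^j_l(\tau,x,\tau_{j-1})\big).$$
>
> $\mathrm{Path}^j_k(\tau,x,\tau')$, given $\omega$:
>
> 4. Return $x+\mathrm{ML}_{\max\{k-6,0\}}(Z)$. The random input is a time $\xi$, uniform on $[\tau,\tau']$, and
> $$Z_l:=(\tau'-\tau)\,q_{\lfloor\xi\rfloor}\big(\mathrm{Bid}^j_l(\xi,\mathrm{Path}^j_l(\tau,x,\xi))\big).$$

Level zero needs no recursive call. Its mean is $\gamma^\circ$ in step 3. In step 4 it is $\int_\tau^{\tau'}q_{\lfloor\xi\rfloor}(\gamma^\circ)\,\mathrm d\xi$, a sum of at most $T$ terms.

At stage $t<T$ and state $x$, the policy plays $d_t(\mathrm{Bid}^j_k(t,x))$, where window $j$ contains $t$. At stage $T$, it uses the solution of (5).

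## 6 Properties of the algorithm for divisible orders

Future decisions can absorb a change in the state. The bid price therefore becomes less sensitive to the state as the remaining horizon grows, which is why the windows can grow geometrically.

**Proposition 2.** Under Assumption 3, the following statements hold.

(i) For integer $t$, we have $F_t=-V_t$, and $d_t(\gamma_t^\star(x))$ is optimal in (4).

(ii) The map $\gamma^\star_\tau=\nabla F_\tau$ is Lipschitz with constant $1/(T+1-\tau)$.

(iii) From each $(\tau,x)$ there is a nonanticipative path $x(\cdot)$ such that, for $\tau\le\tau'\le T$,

$$x(\tau')=x+\int_\tau^{\tau'}q_{\lfloor\xi\rfloor}\big(\gamma^\star_\xi(x(\xi))\big)\,\mathrm d\xi,\qquad
\gamma^\star_\tau(x)=\mathbb E\big[\gamma^\star_{\tau'}(x(\tau'))\mid\omega_{\le\lfloor\tau\rfloor}\big]. \tag{8}$$

**Theorem 3.** Let Assumption 3 hold and let $\varepsilon>0$. Choose the least integer $k\ge0$ with $\kappa^2T\Delta^24^{-k}\le\varepsilon$. The policy of Algorithm 2 has expected profit at least $\mathbb EV_1(0)-\varepsilon$. Running it over the whole horizon takes at most

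$$n\,T^{O(\kappa)}\,(1+\Delta^2/\varepsilon)^2$$

operations.

Simulating a policy, as in the validation procedure of [1], ordinarily bounds the optimum only from below. Here it gives a two-sided bound.

**Corollary 2.** In the setting of Theorem 3, suppose that the policy's profit lies in an interval of length $B$. Let $\bar l$ be its mean over $m$ independent runs, and put $\delta:=B\sqrt{\ln(2/\alpha)/(2m)}$. With probability at least $1-\alpha$,

$$\bar l-\delta\le\mathbb EV_1(0)\le\bar l+\delta+\varepsilon.$$

*Proof.* Combine Theorem 3 with Hoeffding's inequality [20]. $\square$

## 7 Example: delivery slot pricing

Under the multinomial logit model, a customer facing prices $d$ books slot $s$ with probability

$$\Pi_s(d)=\frac{a_se^{-\beta d_s}}{1+\sum_{j\in A}a_je^{-\beta d_j}},\qquad a_s,\beta>0,$$

and the order earns $r+d_s$. Prices lie in an interval $[\underline d,\bar d]$, which may be unbounded.

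### 7.1 Indivisible orders

Here $p=\lambda\Pi$. Revenue is concave in $p$ [18], and the price bounds are linear constraints on $p$. Step 4 of Algorithm 1 is therefore a convex program.

The margin $\vartheta:=h_A(\gamma)/\lambda$ is the unique root of

$$\vartheta=\sum_{s\in A}\max_{d_s}a_se^{-\beta d_s}(r+d_s-\gamma_s-\vartheta).$$

The unique optimal price is the projection of $\gamma_s-r+\vartheta+1/\beta$ onto $[\underline d,\bar d]$. In particular, $h_A$ is differentiable. Along a segment on which $\gamma$ increases, we have $|\dot d_s|\le\dot\gamma_s+|\dot h_A|/\lambda$ almost everywhere, and $\dot h_A=-\langle q_A,\dot\gamma\rangle$. Hence

$$\|\dot q_A\|_1\le2\beta\sum_sq_{A,s}|\dot d_s|\le4\beta|\dot h_A|,$$

so (2) holds with $\nu=4\beta$.

By the equation for $\vartheta$, condition (3) holds if $\gamma_s+\vartheta\le r+\bar d$ at the opportunity costs that occur. It is automatic when there is no price cap. Without price bounds,

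$$h_A(\gamma)=\frac\lambda\beta\,W\Big(\sum_{s\in A}z_s\Big),\qquad z_s:=a_se^{\beta(r-\gamma_s)-1}. \tag{9}$$

As in [1], the structure of the value function remains a hypothesis; see [2] for a discussion. We do not claim that every logit instance has it.

### 7.2 Divisible orders

Let $y_t(d)=m_t\Pi(d)+e_t$ and $g_t(d)=m_t\sum_s\Pi_s(d)(r+d_s)$, with unrestricted prices. The market sizes $m_t\in[m_-,m_+]\subset(0,\infty)$ and the exogenous orders $e_t$ may be arbitrarily correlated over time. Let $C$ be any convex cost with subgradients in $[0,G]^n$.

Write $w:=W(\sum_sz_s)$ and $\pi:=z/\sum_sz_s$. Differentiating (9) gives

$$\nabla^2h_t=m_t\beta\,\frac w{1+w}\Big(\operatorname{diag}\pi-\pi\pi^\top+\frac{\pi\pi^\top}{(1+w)^2}\Big).$$

The bracket lies between $(1+w)^{-2}\operatorname{diag}\pi$ and $\operatorname{diag}\pi$, and $w\pi=e^{-w}z$. Let $\bar w$ be the value of $w$ at $\gamma=0$. Assumption 3 then holds with

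$$\kappa=\frac{m_+}{m_-}\,e^{\beta G+\bar w}(1+\bar w)^3.$$

Since $\bar w/(1+\bar w)$ is the total booking probability at zero cost, $\kappa$ does not depend on the number of slots or their relative popularity. No hypothesis on the value function is needed in this case.

## 8 Conclusions and future work

Under our regularity assumptions, submodularity and concave extensibility reduce the complexity of the lattice DP from exponential to subexponential, but not to polynomial. For divisible orders with well-conditioned stage problems, convexity of the cost gives polynomial complexity.

For bounded $K$, the true exponent of $N$ lies between $1/2$ and $3/4$, and we have not determined it. The instances in Theorem 2 have no outside option, so they do not exclude a polynomial algorithm for the logit model of Section 7.1. Theorem 3 does not cover price bounds that bind on $\Gamma$, since these destroy the lower curvature bound. Finally, our constants are very large, and practical versions of the algorithms would require further work.

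## A Appendix

### A.1 Proof of Proposition 1

By (1) and Assumption 2,

$$b_{k,s}(x):=\gamma_{k+1,s}(x)-\gamma_{k,s}(x)=w_k(x)-w_k(x+1_s)\ge0.$$

Thus $w_k(x)\ge w_k(\bar x)=0$ for $k<T$. Since $h_A$ is nonincreasing, we also have $c_k\ge0$ and $w_k\le w_0\le\lambda\rho$.

Let $q_k(x):=q_{A(x)}(\gamma_k(x))$, and let $P_k$ be the transition operator with these order probabilities. Convexity of $h_{A(x)}$ at $\gamma_k(x)$ gives

$$c_k\le\langle q_k,b_k\rangle,\qquad E_k:=c_{k-1}-\langle q_k,b_{k-1}\rangle\ge0.$$

Moreover, $b_{k,s}(x)-b_{k-1,s}(x)=c_{k-1}(x+1_s)-c_{k-1}(x)$. It follows that

$$w_{k+1}\ge P_kw_k\quad(k\ge0),\qquad c_k\le P_kc_{k-1}-E_k\quad(k\ge1). \tag{10}$$

*Part (i).* Fix $k$ and $x$. Set $Y_k=x$, and draw $Y_{j-1}$ from $P_j(Y_j,\cdot)$ for $j=k,\dots,0$. By (10), $\mathbb Ec_j(Y_j)\ge c_k(x)$ for $0\le j\le k$.

Put $f_j:=\lambda\rho-w_j$, so that $0\le f_{j+1}\le P_jf_j$. By Cauchy–Schwarz and $\lambda\le1/2$,

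$$P_j(f_j^2)-(P_jf_j)^2=\sum_sq_{j,s}b_{j,s}^2-\langle q_j,b_j\rangle^2\ge\Big(\frac1\lambda-1\Big)\langle q_j,b_j\rangle^2\ge\frac{c_j^2}{2\lambda}.$$

Hence $\mathbb Ef_j(Y_{j-1})^2-\mathbb Ef_{j+1}(Y_j)^2\ge c_k(x)^2/(2\lambda)$. Summing over $j=0,\dots,k$ and using $0\le f_0\le\lambda\rho$ yields

$$(k+1)\,c_k(x)^2\le2\lambda(\lambda\rho)^2.$$

*Part (ii).* If $A(x)$ is empty, then $c_k(x)=0$. Otherwise, by (9), $h_{A(x)}$ is $\lambda/\beta$ times the increasing function $y\mapsto W(e^y)$, composed with the convex function $\ln\sum_sz_s$. Let $a\ge a'$ be the values of $W$ at $\gamma_{k-1}(x)$ and $\gamma_k(x)$. Both are at most $\beta\rho$. Using $\ln\sum_sz_s=W+\ln W$, we obtain

$$E_k\ge\frac\lambda\beta\Big[a-a'-\frac{a'}{1+a'}\Big(a-a'+\ln\frac a{a'}\Big)\Big]
=\frac{\lambda}{\beta(1+a')}\int_{a'}^a\frac{y-a'}y\,\mathrm dy\ge\mu c_{k-1}^2,$$

where $\mu:=1/(2\lambda\rho(1+\beta\rho))$.

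Let $B_k:=\max_xc_k(x)\le\lambda\rho$ and $Q:=\|q_k(x)\|_1\le\beta\rho/(1+\beta\rho)$. With $c:=c_{k-1}(x)$, inequality (10) gives

$$c_k(x)\le(1-Q)c+QB_{k-1}-\mu c^2.$$

The right-hand side is nondecreasing in $c\in[0,\lambda\rho]$, because $2\mu\lambda\rho\le1-Q$. Therefore $B_k\le B_{k-1}-\mu B_{k-1}^2$, and so $1/B_k\ge1/B_{k-1}+\mu$ whenever $B_k>0$. Since $B_0\le1/\mu$, the claim follows. $\square$

### A.2 Proof of Theorem 1

Set

$$\delta:=\min\Big\{1,\frac{\varepsilon}{2T},\frac1{32\nu T}\Big\},\qquad m^\star:=\lceil\log_2(4MT/\delta)\rceil.$$

We show that each window increases the uniform error by at most $\delta/T$. Consider a window starting at $k$, and suppose that $\|\hat v_k-v_k\|_\infty\le\delta$.

*The restriction retains the optimal decisions.* Comparing two vectors with their elementwise maximum in (2) gives

$$\|q_A(\gamma)-q_A(\gamma')\|_1\le2\nu\lambda\|\gamma-\gamma'\|_\infty.$$

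Hence $\|\bar p-q_k\|_1\le4\nu\lambda\delta\le1/(8\ell)$. For $0\le i<\ell$, Assumption 2, inequality (2) and Proposition 1 give

$$\|q_{k+i}-q_k\|_1\le\nu(w_k-w_{k+i})\le\nu(\ell-1)\bar c_k\le1/(8\ell).$$

Let $\mathcal R$ be the Bellman operator with the restriction of step 4. We have shown that $\mathcal Rv_{k+i}=v_{k+i+1}$ throughout the window. Since $\mathcal R$ is nonexpansive in the uniform norm, the functions $u_i:=\mathcal R^i\hat v_k$ satisfy

$$\|u_i-v_{k+i}\|_\infty\le\|\hat v_k-v_k\|_\infty,\qquad\|u_i\|_\infty\le2M.$$

*The iteration contracts.* If $\bar P$ is the transition operator of $\bar p$, then

$$u_{i+1}(x)=\bar Pu_i(x)+\phi_x(\gamma[u_i](x)). \tag{11}$$

Thus $u=(u_0,\dots,u_\ell)$ is a fixed point of the expectation of (6). In the uniform norm, each $\phi_x$ is $1/(4\ell)$-Lipschitz and $\gamma[\cdot]$ is $2$-Lipschitz. The expected update is therefore a contraction with factor $1/2$.

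Suppose that every average in step 5 is within $\delta/(4T)$ of its conditional mean. Then $\|u^m-u\|_\infty\le2M$ for all $m$, and

$$\|u^{m^\star}-u\|_\infty\le2M2^{-m^\star}+\delta/(2T)\le\delta/T.$$

As long as all earlier averages are this accurate, (11) bounds each $\phi$-term in (6) by $5M$ in absolute value. Each sample is then bounded by $7MT$. There are at most $2T|X|m^\star$ entries in total. By Hoeffding's inequality and a union bound,

$$S=O\big(M^2T^4\delta^{-2}\ln(4T|X|m^\star/\alpha)\big)$$

samples make all averages sufficiently accurate with probability at least $1-\alpha$. Evaluation on demand does not change the joint distribution of the entries.

On this event, $\|\hat v_k-v_k\|_\infty\le\delta$ for every $k$. The greedy policy loses at most $2\delta$ per step, hence at most $\varepsilon$ in total.

*Running time.* At most $1+2^{i+1}(8\nu\bar c_{2^i-1})^{1/2}$ windows start at an index $k$ with $2^i\le k+1<2^{i+1}$. Summing over $i$, the number of windows is

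$$J=O(\ln T+\sqrt K N^{3/4})$$

in case (i) of Proposition 1. In case (ii), where $\nu=4\beta$, it is $J=O(\ln T+K\sqrt N)$. Each entry requests $O(SnT)=e^{O(\Lambda)}$ earlier entries, and the recursion has depth at most $Jm^\star=O(J\Lambda)$. The policy requests $O(nT)$ entries. The total cost is $\exp(O(J\Lambda^2))$, which gives both bounds. $\square$

### A.3 Proof of Theorem 2 and Corollary 1

We hide a bonus in the terminal cost. The bonus destroys submodularity, so we add a concave function of the total number of orders to restore it. The seller cannot control this total, and the added curvature therefore persists over time. Asymptotic notation refers to $T\to\infty$, uniformly in $\sigma$.

*Step 1: the instances.* Admissible prices satisfy $|A|^{-1}\sum_{s\in A}e^{-d_s}=1$. Let $p_s(d)=e^{-d_s}/(2|A|)$ and $g_s(d)=r+d_s$, with $r=15\sigma$. For nonempty $A$,

$$h_A(\gamma)=\frac12\Big(r+\ln\frac1{|A|}\sum_{s\in A}e^{-\gamma_s}\Big).$$

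Column $s$ of its Hessian has $\ell_1$-norm at most $2q_{A,s}$. Thus Assumption 1 holds with $\lambda=1/2$ and $\nu=2$, and $N=T/2$.

Put $D:=\sqrt T\ln T$ and $\eta:=\sqrt{L/T}$. Fix smooth functions $\chi,\psi:\mathbb R\to[0,1]$ such that:

- $\chi=1$ on $[-1,1]$, and $\chi=0$ outside $(-2,2)$;
- $\psi=0$ on $(-\infty,1/8]$, and $\psi=1$ on $[1/4,\infty)$.

Let $R$ be a set of $n/2$ slots. For a state $x$, let $a$ and $b$ count its orders inside and outside $R$, and put $z:=a+b$. Define

$$B_0(x):=L\,\chi\Big(\frac{z-N}{D}\Big)\,\psi\Big(\frac{a-b}{\eta T}\Big),\qquad
m(z):=\frac\sigma D\mathbb 1(|z-N|\le5D)+\frac1T\mathbb 1(z\le2T).$$

Let $f_0(0)=0$ and $f_0(z)-f_0(z+1)=\sigma+\sum_{i=0}^{z-1}m(i)$. This quantity lies in $[\sigma,14\sigma]$ for large $T$.

The family consists of the costs $C_R=-f_0-B_0$ and the null cost $C_\emptyset=-f_0$. First differences of $B_0$ are $O(L/D+\eta)=o(\sigma)$. All marginal costs therefore lie in $[0,15\sigma]$, and we may take $\rho=r$.

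*Step 2: decomposition.* We have $v_k(x)=f_k(z)+B_k(x)$, where $f_k$ is the value function of the null instance and

$$B_{k+1}(x)=\frac12B_k(x)+\frac12\ln\Big(\frac1{|A(x)|}\sum_{s\in A(x)}e^{B_k(x+1_s)}\Big)$$

whenever a slot is open. Note that $B_k(x)=0$ for $z\ge T$.

Put $y_k(z):=r+f_k(z+1)-f_k(z)$ for $z<n$, and $y_k(z):=0$ for $z\ge n$. Then $f_{k+1}=f_k+y_k/2$ and $y_{k+1}(z)=(y_k(z)+y_k(z+1))/2$. Also, $y_0(z)-y_0(z+1)\ge m(z)$ for all $z\ge0$. If $I_k$ is binomial with parameters $k$ and $1/2$, then

$$y_k(z)-y_k(z+1)\ge\mathbb E\,m(z+I_k)\ge0. \tag{12}$$

For $z\le n-2$, the left-hand side is minus the second difference of $f_k$.

Let $S_1,S_2$ be the unit shifts of $(a,b)\in\mathbb Z^2$. Define $\bar B_0$ on $\mathbb Z^2$ by the formula for $B_0$, and set

$$\bar B_{k+1}=\frac12\bar B_k+\frac12\ln\frac{e^{S_1\bar B_k}+e^{S_2\bar B_k}}2. \tag{13}$$

This function also vanishes for $z\ge T$. For $z\le T$, the fraction of open slots that lie in $R$ is $\frac12+O(T/n)$. Both recursions are nonexpansive, so

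$$|B_k(x)-\bar B_k(a,b)|=O(T^2/n)=O(T^{-2})\quad\text{for all }x\text{ and }k\le T. \tag{14}$$

*Step 3: curvature of the bonus.* With $P:=\frac12I+\frac14S_1+\frac14S_2$, equation (13) reads

$$\bar B_{k+1}=P\bar B_k+G_k,\qquad G_k:=\tfrac12\ln\cosh\big(\tfrac12(S_1-S_2)\bar B_k\big).$$

The recursion is nonexpansive and commutes with shifts. Hence

$$\|(S_1-S_2)\bar B_k\|_\infty\le\|(S_1-S_2)\bar B_0\|_\infty=O(\eta),$$

and so $\|G_k\|_\infty=O(\eta^2)$.

For either shift $S_e$, the uniform operator norm of $(S_e-I)((I+S_e)/2)^i$ is twice the largest probability of $I_i$, which is at most $2/\sqrt{i+1}$. The operator $P$ is the average of $(I+S_1)/2$ and $(I+S_2)/2$. Expanding its $j$-th power gives

$$\|(S_e-I)P^j\|_\infty\le2\,\mathbb E(I_j+1)^{-1/2}=O((j+1)^{-1/2}).$$

Splitting $P^j$ into two nearly equal factors, any second difference of $P^j$ has norm $O(1/(j+1))$. Second differences of $\bar B_0$ are $O(L/D^2+1/T)=O(\eta^2)$. Since

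$$\bar B_k=P^k\bar B_0+\sum_{j<k}P^jG_{k-1-j},$$

all second differences of $\bar B_k$ are $O(\eta^2\ln T)=o(\sigma/D)$.

*Step 4: structure of the value function.* Consider a mixed second difference of $v_k$ based at a state with $z\le T$.

*Case I: $|z+k/2-N|\le4D$.* By (12), the contribution of $f_k$ is at most $-\sigma/(2D)-1/T$. By Step 3 and (14), the contribution of $B_k$ is $o(\sigma/D)$.

*Case II: $|z+k/2-N|>4D$.* The contribution of $f_k$ is at most $-1/T$. At any point with total $z'$, induction in (13) gives

$$0\le\bar B_k\le L\Pr(|z'+I_k-N|<2D).$$

For $z'\in\{z,z+1,z+2\}$, Hoeffding's inequality bounds this by $2Le^{-2\ln^2T}$. By (14), the contribution of $B_k$ is $o(1/T)$.

In both cases, the second difference of $v_k$ is at most $-1/(2T)$. For $z>T$, it is nonpositive by (12). Thus $v_k$ is submodular. It is concave extensible because every point of $\{0,1\}^n$ is an extreme point of the cube.

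Assumption 2 is equivalent to $w_k(x+1_s)\le w_k(x)$. For $z\le T$, the extra order raises every remaining opportunity cost by at least $1/(2T)$. Removing $s$ from the average in $h_A$ raises its logarithm by at most $\ln(|A|/(|A|-1))=O(1/n)$. The inequality follows. For $z>T$, it follows from $w_k=y_k/2$ and (12). The same arguments cover the null instance. This proves (i) and (ii).

*Step 5: the bonus changes the optimal value.* For all real $u,v$,

$$\ln\frac{e^u+e^v}2\ge\frac{1+\eta}2\,u+\frac{1-\eta}2\,v-\eta^2,$$

because the relative entropy of these weights from the uniform weights is at most $\eta^2$. By (13),

$$\bar B_T(0,0)\ge\mathbb E\bar B_0(a,b)-L/2,$$

where $(a,b)$ is the endpoint of a $T$-step walk that increases its coordinates with probabilities $(1+\eta)/4$ and $(1-\eta)/4$, respectively.

Here $a-b$ has mean $\eta T/2$ and $a+b$ has mean $N$. Both have variance at most $T$. By Chebyshev's inequality, $\bar B_0(a,b)=L$ with probability $1-o(1)$. Using (14), the optimal value for $C_R$ exceeds that for $C_\emptyset$ by at least $L/3$.

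*Step 6: the bonus is hidden.* Choose $R$ uniformly at random. A fixed query distinguishes $C_R$ from $C_\emptyset$ only if $z\le T$ and $a-b>\eta T/8$. By Hoeffding's inequality for sampling without replacement [20], this has probability at most $e^{-L/128}$.

Run the algorithm on both costs with the same random draws. If it makes fewer than $e^{L/128}/3$ queries, the two outputs differ with probability less than $1/3$. By Step 5, their sets of acceptable answers are disjoint. The two runs cannot both succeed with probability at least $2/3$, which proves (iii).

*Corollary 1.* Use $D=T/8$, $\eta=1/2$ and $L=T/4$ instead. Then $B_0$ has first differences $O(1)$ and second differences $O(1/T)$. Take $m(z)=(\sigma/T)\mathbb 1(z\le2T)$, with $\sigma$ a sufficiently large absolute constant. Then $-C_R$ is submodular and concave extensible, and the marginal costs lie in $[0,15\sigma]$. Equation (14) and Steps 5 and 6 apply unchanged. $\square$

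### A.4 Proof of Proposition 2

We use the following standard fact [19, Proposition 12.60]: a closed proper convex function has a $1/s$-Lipschitz gradient on $\mathbb R^n$ if and only if its conjugate is $s$-strongly convex.

Proceed by backward induction on $t$. Suppose that $U_t$ is finite and convex, and that $U_t^*$ is $(T-t)$-strongly convex with domain contained in $\Gamma$. This holds for $U_T=C$.

For $\lfloor\tau\rfloor=t$, the function $U_t^*+(t+1-\tau)h_t$ is $(T+1-\tau)$-strongly convex. This proves (ii). The optimality condition for $\gamma=\gamma^\star_\tau(x)$ in (7) is

$$\gamma\in\partial U_t\big(x+(t+1-\tau)q_t(\gamma)\big). \tag{15}$$

Take $\tau=t$. For every decision $d$, Fenchel's inequality gives

$$U_t(x+y_t(d))-g_t(d)\ge\langle\gamma,x\rangle-U_t^*(\gamma)-h_t(\gamma).$$

By (15), equality holds at $d=d_t(\gamma)$, which proves (i). The function $U_{t-1}$ is an average of convex functions whose gradients lie in $\Gamma$ and are $1/(T+1-t)$-Lipschitz. It inherits these properties, completing the induction.

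For (iii), move from $(\tau,x)$ with the constant velocity $q_t(\gamma)$ until time $t+1$. Condition (15) shows that the bid price remains $\gamma$ before that time. At time $t+1\le T$, it gives

$$\gamma=\nabla U_t(x(t+1))=\mathbb E\big[\gamma^\star_{t+1}(x(t+1))\mid\omega_{\le t}\big].$$

Restarting the construction at each integer time yields (8). $\square$

### A.5 Proof of Theorem 3

Here *error* means root-mean-square Euclidean error.

*Multilevel estimate.* Suppose that $Z_l$ approximates a random vector $Z$ with error at most $a2^{-l}$. Then $\mathrm{ML}_k(Z)$ has bias at most $a2^{-k}$ and variance at most

$$\sum_{l=1}^k9a^24^{-l}8^{l-k}\le18a^24^{-k}.$$

It therefore estimates $\mathbb EZ$ with error at most $5a2^{-k}$. If $Z_l$ needs at most $c\,16^l$ procedure calls, then $\mathrm{ML}_k(Z)$ needs at most $4c\,16^k$.

*Induction claim.* Let $s_j:=(1+\theta)^{j-1}$ and $A_j:=16^{5j}$. Window $j$ has length at most $\theta s_j$, and its bid prices are $1/s_j$-Lipschitz. We claim that, for all admissible arguments:

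(a) $\mathrm{Bid}^j_k(\tau,x)$ estimates $\gamma^\star_\tau(x)$ with error at most $\Delta2^{-k}$, using at most $A_j16^k$ calls;

(b) $\mathrm{Path}^j_k(\tau,x,\tau')$ estimates $x(\tau')$ with error at most $s_j\Delta2^{-k}$, using at most $A_{j-1}16^k$ calls.

Claim (a) is immediate if $j=0$ or $k=0$. We use induction on $j$. Within window $j$, give $\mathrm{Path}^j_k$ rank $k$ and $\mathrm{Bid}^j_k$ rank $k+5$. Every recursive call within the window has smaller rank, so we may also use induction on rank.

Consider a level-$l$ bid estimate evaluated at a level-$l$ path estimate. Conditioning on the latter and using the Lipschitz bound for the true bid price, its error is at most

$$\Delta2^{-l}+s_j^{-1}\,s_j\Delta2^{-l}=2\Delta2^{-l}.$$

In step 3, the multilevel estimate thus applies with $a=2\Delta$. By (8), the resulting error is at most $10\Delta2^{-k-4}\le\Delta2^{-k}$. Projection onto $\Gamma$ does not increase it. The number of calls is at most

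$$1+8A_{j-1}16^{k+4}\le A_j16^k.$$

In step 4, the multilevel estimate applies with $a=2\theta\kappa s_j\Delta$. By (8), the resulting error is at most

$$10\cdot2^{-10}s_j\Delta\,2^{6-k}\le s_j\Delta2^{-k}.$$

For $k\le6$ there is only one call. For $k>6$, the number of calls is at most

$$1+8A_j16^{k-6}=1+\tfrac12A_{j-1}16^k\le A_{j-1}16^k.$$

This proves (a) and (b).

*Loss of the policy.* At a stage $t<T$, let $\gamma=\gamma_t^\star(x)$ and let $\hat\gamma$ be its estimate. Put $y=q_t(\gamma)$ and $\hat y=q_t(\hat\gamma)$. The loss in (4) from playing $d_t(\hat\gamma)$ equals

$$\big[U_t(x+\hat y)-U_t(x+y)-\langle\gamma,\hat y-y\rangle\big]+\big[h_t(\gamma)-h_t(\hat\gamma)+\langle\hat y,\gamma-\hat\gamma\rangle\big].$$

By (15), $\gamma=\nabla U_t(x+y)$, so the first bracket is at most $\|\hat y-y\|^2/(2(T-t))$. The second is at most $\kappa\|\hat\gamma-\gamma\|^2/2$. Their sum is at most $\kappa^2\|\hat\gamma-\gamma\|^2$. The last stage has no loss. Summing along the policy's trajectory and using (a), the total expected loss is at most $\kappa^2T\Delta^24^{-k}\le\varepsilon$.

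*Running time.* Charge the work for each sample to the calls that it makes. Each call then costs $O(nT)$ operations, and the whole policy costs $O(nT^2A_J16^k)$. Finally, $A_J=T^{O(\kappa)}$ and $16^k\le16(1+\kappa^2T\Delta^2/\varepsilon)^2$, which gives the stated bound. $\square$
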